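# The Price of Learning Overlapping Representations by Minimizing an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations for estimating individualized treatment effects are usually learned by minimizing an objective derived from a generalization bound. We determine the best worst-case error that *any* objective can reach when the propensity score is unknown and its odds lie in $[1/B,B]$. The learner chooses among $M$ invertible $d$-dimensional representations, each with comparable second moments in the two treatment groups and counterfactual variance at most $\nu/n$. Outcomes have unit Gaussian noise and are linear in one representation, with squared weight norm at most $\nu$. Under a mild regularity condition, for $10\log_2M\le\nu\le d$ and sample size $n$ at least polynomial in $B$ and $d$, the best objective has error of order
$$\frac{\nu+B\min\{\sqrt{d\log M},\ \nu^{2/3}(\log M)^{1/3}\}}{n}.$$
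The minimax error is of order $(\nu+B\log M)/n$, and it is attained by comparing representations in pairs. Every objective can therefore lose a factor of order $B^{2/3}$, and this exponent is sharp.

## 1 Introduction

Observational data show each individual under one treatment only. Predicting the other outcome is hardest for individuals who rarely receive that other treatment, and learned representations are a popular way to share information with them.

Zhang, Bellot and van der Schaar [1] argue that a representation should be invertible and should leave little posterior variance at the counterfactual inputs. They prove a generalization bound containing this variance and derive from it the loss of their algorithm, DKLITE. The bound also multiplies the factual loss and variance by the density ratio $D_\infty$ between the groups, which no invertible map can reduce. This raises a question. If the representations already overlap well, how much of the dependence on $D_\infty$ can a better bound or regularizer remove?

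We answer it up to constants, for a finite set of candidate representations, one of which is correct, with Gaussian noise and polynomially large samples. Part of the dependence is unavoidable for every algorithm. A second part, which can be much larger, is caused by minimizing an objective. An objective scores each representation separately, and the individuals on whom a representation fails may be visible only next to a competitor.

Our **contributions**, under the assumptions of Section 2, are these:

1. We prove a lower bound for all objectives that are not given the propensity score, and construct an objective that matches it.
2. We deduce the smallest order that a generalization bound computed from one representation and the data can have.
3. We show that pairwise comparisons attain the minimax rate without the propensity score, improving on every objective by a factor of up to $B^{2/3}$.

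### 1.1 Related work

Objectives built on distributional distances were proposed in [2, 3], and their shortcomings are discussed in [1, 4]. Cao [5] shows that objectives using only covariates cannot recognize a sufficient representation. Our lower bound allows any use of covariates, treatments and outcomes.

For one given parametric model or kernel, optimal rates under covariate shift are known [6, 7, 8], also for treatment effects [9]. With several models, [10, 11] show that certain oracle guarantees are out of reach for all algorithms. These results do not separate objectives from other algorithms.

The closest work is that of Amortila, Cao and Krishnamurthy [12]. They show that least squares multiplies misspecification error by the density ratio, while a pairwise procedure does not. We borrow their contrast between diffuse and concentrated errors. Their separation concerns particular algorithms and disappears for well-specified classes. Ours holds for every objective in a well-specified class.

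Our upper bounds combine familiar ideas: Mallows' correction [13], tournaments [14], models built from two candidates [15, 16], pseudo-labels [8] and data fission [17]. The main new argument is the lower bound for objectives. It uses Ingster's mixture calculation [18], and the idea of cutting an ordering into bins from work on maximum acyclic subgraphs [19, 20].

## 2 Problem formulation

**Set up.** We observe an i.i.d. sample $\mathcal D=\{(X_i,T_i,Y_i)\}_{i=1}^n$ with $X\in[0,1]$, $T\in\{0,1\}$ and
$$Y=f_T(X)+\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }(X,T).$$
Under consistency and ignorability, the treatment effect is $\tau=f_1-f_0$. The error of an estimate is $\epsilon_{\rm PEHE}=\mathbb E_X(\hat\tau(X)-\tau(X))^2$. Our upper bounds hold on any covariate space.

The learner receives a set $\Phi$ of at most $M$ representations $\phi:[0,1]\to\mathbb R^d$. For each one, put
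$$\Sigma_t=\mathbb E[\mathbf 1\{T=t\}\phi(X)\phi(X)^\top],\qquad \mathrm{Var}(\phi)=\sum_{t=0}^1\mathrm{tr}\big[\Sigma_{1-t}(n\Sigma_t+I)^{-1}\big].$$
This is the population form of the counterfactual variance in [1], with prior $\mathcal N(0,I)$ on the weights and groups weighted by their size.

**Assumption 1** (Overlap). *For all $x$, $1/B\le p(1|x)/p(0|x)\le B$. That is, $D_\infty\le B$ in both directions.*

**Assumption 2** (Overlapping representations).

- *(a) Every $\phi\in\Phi$ is injective and satisfies $\frac12\Sigma_1\preceq\Sigma_0\preceq2\Sigma_1$ and $\mathrm{Var}(\phi)\le\nu/n$.*
- *(b) Some $\phi^*\in\Phi$ satisfies $f_t=w_t^\top\phi^*$ with $|w_0|^2+|w_1|^2\le\nu$.*
- *(c) Every linear combination $g$ of the coordinates of two candidates satisfies $\sup g^2\le\sqrt n\,\mathbb Eg(X)^2$.*

Condition (c) serves only to make sample Gram matrices concentrate. An *instance* is a distribution and a set $\Phi$ satisfying both assumptions. The *risk* of a method is the smallest $r$ such that $\mathbb P(\epsilon_{\rm PEHE}>r)\le0.01$ on every instance.

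**Objectives.** A method is *objective-based* if it has the form
$$\hat\phi\in\arg\min_{\phi\in\Phi}\mathcal L(\phi,\mathcal D),\qquad\hat\tau=h(\hat\phi,\mathcal D),$$
with ties broken uniformly at random. The real-valued score $\mathcal L$ and the estimator $h$ are arbitrary measurable maps. They may evaluate their argument $\phi$ anywhere, use an independent random seed, and depend on $n,B,M,d,\nu$. They may not depend on $\Phi$.

Weights, decoders, critics and propensity models can all be fitted inside $\mathcal L$. The definition thus covers exact minimization of the losses in [1, 2, 3] with given regularization weights. It also covers marginal likelihood and cross-validation scores whose auxiliary models do not use the other candidates.

**Notation.** Let $\mathfrak R$ be the infimum of the risk over all methods, and $\mathfrak R_{\rm obj}$ its infimum over objective-based methods. Write
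$$\ell=\log_2M,\qquad\Delta=\min\{\sqrt{d\ell},\ \nu^{2/3}\ell^{1/3}\}.$$
Throughout we assume
$$B\ge2,\qquad M\ge2,\qquad10\ell\le\nu\le d,\qquad n\ge(Bd)^{C_0},\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. In particular $\ell\le\Delta\le\nu$. The constants $c,C$ and those in $\asymp$ are absolute.

## 3 Intuition and theoretical results

**Toy example** – *Two representations that look equally good.* Let
$$\rho=\frac{B-1}{B+1},\qquad\theta=\sqrt{1-\rho^2},\qquad\text{so that}\quad\frac1B\le\theta^2\le\frac4B.\tag{2}$$
Each individual has a fair sign $S$ and is treated with probability $(1+\rho S)/2$. Let $A\in\mathbb R$ and $N,N'\in\mathbb R^q$ be independent standard Gaussians. For an unknown unit vector $v$, set $G=\rho A+\theta v^\top N$, $f_1=sG$ and $f_0=0$. The correct representation is $(A,N)$, and the decoy is $(SG,N')$.

Both are standard Gaussian and independent of treatment, so both are perfectly balanced. Among the treated, both first coordinates have correlation $\rho$ with $G$. The correct representation explains the rest of $G$ through $N$, but a signal in an unknown direction of $\mathbb R^q$ is undetectable when $ns^2\theta^2\ll\sqrt q$.

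Over the whole population, the decoy is uncorrelated with $G$. Choosing it costs $s^2$, which can be of order $B\sqrt q/n$. Side by side, the two representations expose the individuals with $S=-1$, for whom their first coordinates tend to have opposite signs. The treated members of that group then show which representation is right.

### 3.1 Limits of generalization bounds

**Theorem 1.** *Under Assumptions 1–2 and condition (1),*
$$\mathfrak R_{\rm obj}\asymp\frac{\nu+B\Delta}{n}.$$

Every candidate in the lower bound contains a multiple of $x$ as a coordinate, so a linear decoder has zero reconstruction loss. The lower bound also permits nonlinear estimators $h$.

**Theorem 2.** *Under the same conditions,*
$$\mathfrak R\asymp\frac{\nu+B\ell}{n}.$$
*This rate is attained by a pairwise method that does not know the propensity score. It is also attained by an objective that is given the propensity score.*

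Since $B\Delta\le B^{2/3}\nu^{2/3}(B\ell)^{1/3}$, we always have $\mathfrak R_{\rm obj}/\mathfrak R\le CB^{2/3}$. This order is reached at $\nu=10B\ell$ and $d\ge(10B)^{4/3}\ell$, already with two candidates.

A computable generalization bound can itself be minimized, so Theorem 1 limits such bounds too.

**Corollary 3.** *Assume (1). Let $h$ and $\mathcal U$ be maps of the kind allowed in an objective-based method. Suppose that on every instance, with probability at least $0.995$,*
$$\epsilon_{\rm PEHE}\big(h(\phi,\mathcal D)\big)\le\mathcal U(\phi,\mathcal D)-\kappa\quad\text{for all }\phi\in\Phi,$$
*where $\kappa$ may depend on the instance and the data but not on $\phi$. Then on some instance, with probability at least $0.005$,*
$$\min_{\phi\in\Phi}\mathcal U(\phi,\mathcal D)-\kappa\ge c(\nu+B\Delta)/n.$$
*Conversely, one such bound has minimum at most $C(\nu+B\Delta)/n$ with probability at least $0.995$ on every instance.*

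The offset $\kappa$ lets a bound discount unobservable quantities such as the realized noise. For comparison, Theorem 1 of [1] contains a term of order $B\nu/n$ when $D_\infty=B$ and the factual variance is of order $\nu/n$.

| | Order, multiplied by $n$ | At $M=2$, $\nu=10B$, large $d$ |
|---|---|---|
| Variance term in [1] | $B\nu$ | $B^2$ |
| Best objective or bound | $\nu+B\Delta$ | $B^{5/3}$ |
| Best method | $\nu+B\ell$ | $B$ |

#### 3.1.1 Why can a cleverer score not succeed?

It is not enough that the two representations in the example have nearly the same joint law with the data. They are strongly dependent, so one score could still be slightly smaller almost every time.

We show that such a score would yield a function that usually increases along one step of a product Markov chain. In operator norm, this chain is close to a reversible chain that quickly leaves small sets. These two properties rule out such a function.

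### 3.2 Why the exponent 2/3?

Rescale the $q$ coordinates of $N$ to have variance $\mu$. They add at most about $q\mu$ to the counterfactual variance, and the hidden signal needs weights of squared norm about $\sqrt q/(n\mu)$. Assumption 2 allows both when $q^{3/2}\lesssim\nu^2$. The error $B\sqrt q/n$ can therefore reach $B\nu^{2/3}/n$. Repeating the example on $\ell$ disjoint subpopulations gives the dependence on $M$.

## 4 Algorithms

**Prediction model.** Let $\hat f_\phi=(\hat f_{\phi,0},\hat f_{\phi,1})$ be the posterior mean with independent priors $w_t\sim\mathcal N(0,I)$ and unit noise. Both algorithms select $\hat\phi$ and return $\hat f_{\hat\phi,1}-\hat f_{\hat\phi,0}$.

For a pair of functions $g=(g_0,g_1)$, define
$$\|g\|_{\rm obs}^2=\sum_ig_{T_i}(X_i)^2,\qquad\|g\|_{\rm all}^2=\sum_i\big(g_0(X_i)^2+g_1(X_i)^2\big).$$
Let $\mathcal S_{\phi\phi'}$ be the space of pairs whose components are linear in $(\phi,\phi')$.

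### 4.1 Learning $\phi$ with an optimal objective

Let $\mathbf K_{ij}=\mathbf 1\{T_i=T_j\}\phi(X_i)^\top\phi(X_j)$ and $H_\lambda=\mathbf K(\mathbf K+\lambda I)^{-1}$. With $\lambda=\Delta/\nu$, minimize
$$\mathcal L(\phi,\mathcal D)=\mathbf Y^\top(I-H_\lambda)\mathbf Y+\mathrm{tr}\,H_\lambda.\tag{3}$$
This is the ridge-penalized factual loss plus the total factual posterior variance. Both use the prior $\mathcal N(0,\lambda^{-1}I)$, which is wider than the one used for prediction.

### 4.2 Learning $\phi$ by pairwise comparison

Draw $\zeta\sim\mathcal N(0,I_n)$ and set $\mathbf Y^\pm=\mathbf Y\pm\zeta$. Given the covariates and treatments, these vectors are independent, with noise variance 2.

Compute each $\hat f_\phi$ from $\mathbf Y^+$, and let $\tilde f_{\phi\phi'}$ be a least squares fit to $\mathbf Y^-$ in $\mathcal S_{\phi\phi'}$. Set
$$t(\phi,\phi')=\frac{\langle\tilde f_{\phi\phi'}-\hat f_\phi,\ \hat f_{\phi'}-\hat f_\phi\rangle_{\rm all}}{\|\hat f_{\phi'}-\hat f_\phi\|_{\rm all}},\qquad\hat\phi\in\arg\min_\phi\max_{\phi'}t(\phi,\phi'),\tag{4}$$
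with $0/0=0$. This takes $O(M^2)$ linear regressions and uses neither $B$ nor $\nu$.

## 5 Discussion

Our results support the principle of [1]. For overlapping representations, the counterfactual variance can enter the error with no factor of $D_\infty$. The density ratio need only multiply the cost $\log M$ of identifying the representation. With an unknown propensity score, however, no change of regularizer attains this rate in general.

The gap appears when $\log M$ is small compared with $\nu$, as when choosing among a few wide encoders. The hard instances have rapidly varying representations and propensity scores. Smoothness assumptions that make the propensity learnable could reduce the gap. We do not treat misspecified candidates, small samples, or procedures that combine the minimizers of several objectives.

## Appendix

We write $o(1)$ for a quantity at most $(Bd)^Cn^{-1/C}$. By (1), it can be made smaller than any fixed constant.

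### A Lower bound for objectives

We use a standard Gaussian identity. If $\beta$ is a bounded random vector and $\beta'$ an independent copy, the $\chi^2$ divergence of the mixture $\mathbb E_\beta\,\mathcal N(\beta,I)$ from $\mathcal N(0,I)$ is
$$\chi^2=\mathbb Ee^{\langle\beta,\beta'\rangle}-1.\tag{5}$$
If the coordinates of $\beta$ are independent and centered with $|\beta_i|\le2|a_i|$, Hoeffding's lemma gives
$$\chi^2\le\exp(8\|a\|_4^4)-1.\tag{6}$$
Total variation is at most $\frac12\sqrt{\chi^2}$. We write $\gamma$ for standard Gaussian measure in any dimension.

#### A.1 Perturbing a product operator

**Lemma 4.** *Let $Q_i,\bar Q_i$ be finitely many operators on $L^2(\gamma)$ that fix the constant function 1. Suppose each $\bar Q_i$ is self-adjoint, with norm at most $\rho<1$ on $1^\perp$. Suppose also that, for some $0<\varepsilon\le(1-\rho)/2$,*
$$\max_i\|Q_i-\bar Q_i\|\le\varepsilon,\qquad\sum_i\|Q_i^*1-1\|^2\le\varepsilon^2.$$
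*Then $\|\bigotimes_iQ_i-\bigotimes_i\bar Q_i\|\le5\varepsilon/(1-\rho)$.*

*Proof.* Put $R=(1-\rho)/(2\varepsilon)$, $b=(1+\rho)/2$ and $r_i=Q_i^*1-1\in1^\perp$. For complex $|z|\le R$, let $Q_i(z)=\bar Q_i+z(Q_i-\bar Q_i)$.

Since $Q_i(z)1=1$, its adjoint maps $1^\perp$ into itself, with norm at most $b$. The adjoint maps 1 to $1+\bar zr_i$. For a scalar $x$ and $u\perp1$, Cauchy–Schwarz gives
$$\|Q_i(z)^*(x+u)\|^2\le|x|^2+\big(|x|R\|r_i\|+b\|u\|\big)^2\le|x|^2\Big(1+\frac{R^2\|r_i\|^2}{1-b^2}\Big)+\|u\|^2.$$
As $R\varepsilon=1-b$ and $b\ge1/2$, the product $Q(z)=\bigotimes_iQ_i(z)$ satisfies
$$\|Q(z)\|^2\le\exp\Big(\frac{1-b}{1+b}\Big)\le e^{1/3}.$$
The polynomial $Q(z)-Q(0)$ thus has norm at most 2.2 on the disc and vanishes at 0. The Schwarz lemma, applied to its matrix coefficients, gives $\|Q(1)-Q(0)\|\le2.2/R$. ∎

#### A.2 No function usually increases

Take $\rho,\theta$ from (2). Fix a vector $a$ of any finite length with
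$$\|a\|_4\le\alpha:=10^{-4}B^{-5/2}.$$
Let $S$ have independent $\pm1$ coordinates, with $\mathbb ES_i=\rho$ whenever $a_i\ne0$. The other means are arbitrary. Products of vectors are taken coordinatewise.

**Lemma 5.** *Let $U,W$ be standard Gaussian vectors, with $U,W,S$ independent, and let*
$$V=\rho SU+\theta W+\rho a(S-\rho).$$
*Every measurable real function $\psi$ satisfies $\mathbb P(\psi(U)<\psi(V))\le0.52$.*

*Proof.* Add a coordinate with $a_0=0$ and $S_0=1$, which $\psi$ ignores. Put $\beta_i=\rho a_i(S_i-\rho)$ and
$$Q_iF(x)=\mathbb EF(\rho S_ix+\theta W_i+\beta_i),\qquad\bar Q_iF(x)=\mathbb EF(\rho S_ix+\theta W_i).$$
Let $Q,\bar Q$ be the tensor products.

*The reversible chain.* The Hermite polynomial of degree $m$ is an eigenfunction of $\bar Q_i$ with eigenvalue $\rho^m\mathbb ES_i^m$. Hence $\bar Q_i$ is self-adjoint with norm at most $\rho$ on $1^\perp$. Moreover $\bar Q\preceq O_\rho$, the Ornstein–Uhlenbeck operator with correlation $\rho$. Nelson's inequality $\|O_{\sqrt\rho}F\|_2\le\|F\|_{1+\rho}$ [21] then gives, for every measurable set $E$,
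$$\langle\mathbf 1_E,\bar Q\mathbf 1_E\rangle\le\gamma(E)^{2/(1+\rho)}=\gamma(E)^{1+1/B}.\tag{7}$$

*The perturbation.* Shifting $W_i$ gives
$$(Q_i-\bar Q_i)F(x)=\mathbb E\Big[F(\rho S_ix+\theta W_i)\big(e^{\beta_iW_i/\theta-\beta_i^2/(2\theta^2)}-1\big)\Big].$$
Apply Cauchy–Schwarz and integrate over $x\sim\gamma$ to get
$$\|Q_i-\bar Q_i\|^2\le e^{4a_i^2/\theta^2}-1\le8B\alpha^2.$$
The function $Q_i^*1$ is the density of $V_i$ with respect to $\gamma$. So (6), applied to each coordinate, gives $\sum_i\|Q_i^*1-1\|^2\le16\alpha^4$. Lemma 4 with $\varepsilon=3\sqrt B\alpha$ and $1/(1-\rho)\le B$ yields
$$\|Q-\bar Q\|\le15B^{3/2}\alpha.$$

*The ordering.* Let $r=\lceil7B\rceil$. Partition the space into $2^r$ bins of equal Gaussian measure, numbered from 0 in increasing order of $\psi$. Use the added coordinate to split ties. Then $\psi(U)<\psi(V)$ implies $\mathrm{bin}(U)\le\mathrm{bin}(V)$.

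If $V$ were generated by $\bar Q$, the pair $(U,V)$ would be exchangeable. By (7), the last event would then have probability at most
$$\tfrac12+\tfrac12\,2^{-r/B}\le0.504.$$

Split this event according to the first binary digit at which the bin numbers differ, treating equality as one more case. Each of the $r+1$ cases is a union of rectangles $E_m\times F_m$, where the $E_m$ are disjoint and so are the $F_m$. Replacing $\bar Q$ by $Q$ changes its probability by at most
$$\|Q-\bar Q\|\sum_m\sqrt{\gamma(E_m)\gamma(F_m)}\le\|Q-\bar Q\|.$$
Since $r+1\le8B$, the total change is at most $120B^{5/2}\alpha=0.012$. ∎

#### A.3 Comparing two scores

Keep $a$ and $S$ as above. Let $v$ be uniform on $\{\pm q^{-1/2}\}^q$ and let $A\sim\mathcal N(\rho a,I)$. Let $N^0,N'$ be standard Gaussian matrices with $q$ columns, and let $\zeta,\zeta'$ be identically distributed seeds. Take all these variables independent, and set
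$$N=\theta av^\top+N^0,\qquad G=\rho A+\theta Nv,\qquad A'=SG.$$

**Lemma 6.** *If $\theta^2\|a\|_2^2\le\sqrt q/50$, every measurable real function $\Psi$ satisfies*
$$\eta:=\mathbb P\big(\Psi(A',N',\zeta')\le\Psi(A,N,\zeta)\big)\ge1/20.$$

*Proof.* Let $\psi(G)$ be the conditional $3/4$-quantile of $\Psi(A,N,\zeta)$ given $G$. Given $G$, the two scores are independent, and $\Psi(A,N,\zeta)\ge\psi(G)$ has probability at least $1/4$. Therefore
$$\mathbb P\big(\Psi(A',N',\zeta')\le\psi(G)\big)\le4\eta,\qquad\mathbb P\big(\Psi(A,N,\zeta)>\psi(G)\big)\le\tfrac14.\tag{8}$$

Let $(N'',v'')$ be a copy of $(N,v)$ independent of everything else, and put $G''=\rho A'+\theta N''v''$. We make one substitution in each inequality of (8).

By (5), the $\chi^2$ divergence of $N''$ from $N'$ is
$$\cosh^q\big(\theta^2\|a\|_2^2/q\big)-1\le e^{1/5000}-1.$$
Replacing $N'$ by $N''$ in the first inequality thus costs at most 0.01.

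Since $G\sim\mathcal N(a,I)$, the vector $A'-\rho a$ is a standard Gaussian plus the independent shift $a(S-\rho)$. By (6), the laws of $A'$ and $A$ are within 0.01 in total variation. The same holds for $(A',N'',v'',\zeta')$ and $(A,N,v,\zeta)$, and we make this replacement in the second inequality.

Together, the substitutions give
$$\mathbb P\big(\psi(G)<\Psi(A',N'',\zeta')\le\psi(G'')\big)\ge0.73-4\eta.$$
Write $G=a+U$ and $N''v''=\theta a+W$. Then
$$G''-a=\rho SU+\theta W+\rho a(S-\rho).$$
Lemma 5, applied to $\psi(a+\cdot)$, gives $0.73-4\eta\le0.52$. ∎

#### A.4 Random instances

Fix integers $k\ge1$ and $q\ge0$ with $1+k(q+1)\le d$, unit vectors $u_1,\dots,u_k\in\mathbb R^{q+1}$, and any $\rho\in[0,1)$. Let $X$ be uniform. Divide $[0,1]$ into $k$ equal blocks, each made of $n^3$ equal cells.

For each cell $j$ of block $b$, independently draw a fair sign $S_j$ and standard Gaussians $Z_j=(A_j,N_j)\in\mathbb R^{1+q}$ and $N_j'\in\mathbb R^q$. Call these variables the *table*. For $x$ in this cell, set
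$$G_j=u_b^\top Z_j,\qquad Z_j'=(S_jG_j,N_j'),\qquad p(1|x)=\frac{1+\rho S_j}2.$$
With $j$ denoting the cell of $x$ and $\mathbf 1_b$ the indicator of block $b$, define
$$\varphi(x)=\Big(\sqrt3x,\ \big(\sqrt k\,\mathbf 1_b(x)Z_j,\ \sqrt k\,\mathbf 1_b(x)Z_j'\big)_{b\le k}\Big).$$
For $\omega\in\{0,1\}^k$, the subvector $\varphi_\omega$ keeps $\sqrt3x$. In block $b$ it keeps $Z$ if $\omega_b=0$ and $Z'$ if $\omega_b=1$.

Let $\Gamma_t=\int p(t|x)\varphi\varphi^\top dx$, with corresponding submatrices $\Gamma_t^\omega$. Call the table *good* if, for all $t$ and $\omega$,
$$0.4I\preceq\Gamma_t^\omega\preceq0.6I,\qquad0.8I\preceq\Gamma_0+\Gamma_1\preceq1.2I,\qquad\sup|\varphi|^2\le0.8\sqrt n.$$

**Lemma 7.** *The table is good with probability $1-o(1)$. For a good table and a positive diagonal matrix $\Lambda$, the maps $\Lambda\varphi_\omega$ are injective, satisfy the second-moment condition in Assumption 2(a) and Assumption 2(c), and obey*
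$$\mathrm{Var}(\Lambda\varphi_\omega)\le\sum_m\min\{3/n,\ 1.2\Lambda_{mm}^2\}.$$

*Proof.* Each of $Z_j,Z_j'$ is standard Gaussian and, taken alone, independent of $S_j$. The two vectors are uncorrelated. Hence $\mathbb E\Gamma_t^\omega=I/2$ and $\mathbb E(\Gamma_0+\Gamma_1)=I$.

Each entry of $\Gamma_t$ is a sum over independent cells and has variance at most $Ck/n^3$. Chebyshev's inequality in Frobenius norm gives $\|\Gamma_t-\mathbb E\Gamma_t\|\le0.1$ with probability $1-o(1)$. A Gaussian union bound gives $\sup|\varphi|^2\le Cd\log n$ with probability $1-o(1)$.

For a good table, $0.4\Lambda^2\preceq\Sigma_t\preceq0.6\Lambda^2$. This gives the moment condition and the variance bound. Every $g=w^\top\varphi$ satisfies $g^2\le0.8\sqrt n|w|^2\le\sqrt n\,\mathbb Eg^2$. The first coordinate gives injectivity. ∎

Representations with fewer than $d$ coordinates are padded with zeros.

#### A.5 Proof of the lower bound in Theorem 1

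Take $\rho,\theta$ from (2), so that Assumption 1 holds. Set
$$k=\lfloor\ell\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac d{3k},\Big(\frac\nu k\Big)^{4/3}\Big\}\Big\rfloor,\qquad s^2=\frac{k\sqrt q}{50n\theta^2},\qquad\mu=\frac\nu{3nkq}.$$
Then $q\ge3$ and $cB\Delta/n\le s^2\le Bd/n$.

Draw independent uniform $v_b\in\{\pm q^{-1/2}\}^q$, put $u_b=(\rho,\theta v_b)$, and draw the table. Let $f_0=0$, and let $f_1=sG_j$ on cell $j$. The candidates are $\phi_\omega=\Lambda\varphi_\omega$, where $\Lambda$ multiplies the $kq$ coordinates coming from $N$ or $N'$ by $\sqrt\mu$ and leaves the others unchanged.

**Step 1: good tables give instances.** Lemma 7 and $\nu\ge10k$ give
$$n\,\mathrm{Var}(\phi_\omega)\le3(k+1)+0.4\nu\le\nu.$$
The candidate with $\omega=0$ represents $f_1$ with squared weight norm
$$s^2\rho^2+s^2\theta^2/\mu\le s^2+0.06\,k^2q^{3/2}/\nu\le\nu.$$

Now fix an objective-based method and let $\hat\omega$ be its choice. Until Step 4, probabilities include the draw of the $v_b$ and the table, without conditioning on goodness.

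**Step 2: each block is wrong with probability at least $1/20-o(1)$.** Add to each candidate's score an independent uniform variable on $[0,\delta]$. As $\delta\to0$, this reproduces uniform tie-breaking. It therefore suffices to prove a bound for the perturbed scores that is uniform in $\delta$.

With probability $1-o(1)$, the $X_i$ occupy distinct cells. Fix a block $b$ and let $J$ be its cells containing a treated individual. Condition on:

- the covariates, treatments and method's seed;
- the tables and vectors of the other blocks;
- all outcomes outside $J$.

The signs in block $b$ remain independent, with mean $\rho$ on $J$. Its Gaussian variables keep their laws and remain independent of the signs.

For $j\in J$, the pair $(G_j,Y_j)$ is centered Gaussian with covariance $\begin{pmatrix}1&s\\s&1+s^2\end{pmatrix}$. Replace its law by
$$Y_j\sim\mathcal N(0,1),\qquad G_j\mid Y_j\sim\mathcal N(sY_j,1),$$
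leaving the component of $Z_j$ orthogonal to $u_b$ unchanged. The Kullback–Leibler divergence is $s^4/2$ per cell. By Pinsker's inequality, the total variation cost is at most $\sqrt{ns^4}/2=o(1)$.

Under the new law, the outcomes in $J$ are independent of $v_b$. Condition on them too, and put $a_j=sY_j$ on $J$ and $a_j=0$ on the other cells of the block. The block's table now has exactly the law of Section A.3.

Averaging over the conditioning, Chebyshev's inequality gives $\sum_{j\in J}Y_j^2\le n/k$ with probability $1-o(1)$. Also $\mathbb E\|a\|_4^4\le3ns^4$. Thus, with probability $1-o(1)$,
$$\theta^2\|a\|_2^2\le\sqrt q/50\qquad\text{and}\qquad\|a\|_4\le\alpha.$$

For an array $z$ of feature values on block $b$, let $\Psi(z,\zeta)$ be the smallest perturbed score among the $2^{k-1}$ representations that use $z$ there and either available choice on every other block. The seed $\zeta$ lists their perturbations. Because $\mathcal L$ does not depend on $\Phi$, the same function $\Psi$ serves for $Z$ and $Z'$.

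Almost surely, $\hat\omega_b=1$ exactly when $\Psi(Z',\zeta')\le\Psi(Z,\zeta)$. Lemma 6 proves the claim.

**Step 3: wrong blocks are costly for every $h$.** Fix $\omega$ and a block with $\omega_b=1$. Write $A_j'=S_jG_j$. On an unsampled cell of this block, $\tau=sS_jA_j'$. Given $\phi_\omega$, $\mathcal D$ and the seed, the signs of these cells are independent and fair.

For at least one value of $S_j$, the integrated squared error of $h(\phi_\omega,\mathcal D)$ on the cell is at least $s^2(A_j')^2/(kn^3)$. Designate such a value as unfavorable.

We have $\mathbb P(|A_j'|\ge1/2)>0.6$. By Hoeffding's inequality, except with probability $Ce^{-cn^3}$, at least half the block's cells are unsampled with $|A_j'|\ge1/2$, and at least a third of those have the unfavorable sign. The error on the block is then at least $s^2/(24k)$.

A union bound over the at most $k2^k$ choices gives, with probability $1-o(1)$,
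$$\epsilon_{\rm PEHE}\ge\frac{s^2}{24}\,\bar\omega,\qquad\bar\omega=\frac1k\sum_b\hat\omega_b.$$

**Step 4: conclusion.** By Step 2,
$$\mathbb P(\bar\omega\ge1/50)\ge\mathbb E\bar\omega-1/50\ge0.03-o(1).$$
So with probability above 0.02, the table is good and $\epsilon_{\rm PEHE}\ge s^2/1200$. By averaging, this error occurs with probability above 0.02 on some fixed instance. Hence $\mathfrak R_{\rm obj}\ge cB\Delta/n$. The remaining term $\nu/n$ follows from $\mathfrak R_{\rm obj}\ge\mathfrak R$ and Appendix B. ∎

### B Lower bound in Theorem 2

We use Assouad's method. Fix a good table from Section A.4 with $q=0$ and $u_b=1$. For $\omega\in\{0,1\}^k$, let $f_0=0$ and $f_1=sS_j^{\omega_b}A_j$ on cell $j$ of block $b$, where
$$s^2=\frac k{2n(1-\rho)}.$$

Changing one bit changes $f_1$ by a squared $L^2$ distance between $1.6s^2/k$ and $2.4s^2/k$. The change occurs only where $S_j=-1$, and the propensity there is $(1-\rho)/2$. The two sample laws thus have Kullback–Leibler divergence at most 0.3 and total variation below $1/2$.

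Draw $\omega$ uniformly. Decode each bit by choosing the alternative nearer to $\hat\tau$ on its block. Each bit is wrong with probability at least $1/4$, and a wrong bit implies error at least $0.4s^2/k$ on that block. With probability at least $1/8$, at least $k/8$ bits are wrong. The risk is therefore at least $s^2/20$, provided these distributions give instances. We apply this twice.

- Take $k=\lfloor\ell\rfloor$, $\rho$ from (2) and $\Phi=\{\varphi_\omega\}$. Then $n\,\mathrm{Var}(\varphi_\omega)\le3(k+1)\le\nu$ and $s^2\ge cB\ell/n$.
- Take $k=\lfloor\nu/10\rfloor$, $\rho=0$ and $\Phi=\{\varphi\}$, of dimension $2k+1\le d$. Then $\Sigma_0=\Sigma_1$, $n\,\mathrm{Var}(\varphi)\le2(2k+1)\le\nu$ and $s^2\ge c\nu/n$.

In both cases the squared weight norm is $s^2\le1$, and the other assumptions follow as in Lemma 7. Thus $\mathfrak R\ge c(\nu+B\ell)/n$. ∎

### C Upper bounds

#### C.1 The design

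We use the matrix Chernoff inequality [22] in the following form. Suppose $n$ independent positive semidefinite $m\times m$ matrices each have mean $I$ and norm at most $R$. Their sum has all eigenvalues in $[n/2,3n/2]$, except with probability $2m\,e^{-n/(12R)}$.

Apply it to the span of each pair of candidates, in a basis orthonormal for $\mathbb E[\mathbf 1\{T=t\}g^2]$. Assumptions 1 and 2(c) allow $R=(B+1)\sqrt n$. By (1) and a union bound, with probability at least 0.999, every $g$ in every such span satisfies
$$\frac n2\,\mathbb E[\mathbf 1\{T=t\}g^2]\le\sum_{i:T_i=t}g(X_i)^2\le\frac{3n}2\,\mathbb E[\mathbf 1\{T=t\}g^2],\qquad t=0,1.$$
Condition on such a design. Assumptions 1 and 2(a) give, respectively,
$$\|g\|_{\rm all}^2\le6B\|g\|_{\rm obs}^2\ \text{ on }\mathcal S_{\phi\phi'},\qquad\|g\|_{\rm all}^2\le9\|g\|_{\rm obs}^2\ \text{ on }\mathcal S_{\phi\phi}.\tag{9}$$
Since $\hat f_\phi-f\in\mathcal S_{\phi\phi^*}$, the estimate from $\phi$ has error
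$$\epsilon_{\rm PEHE}\le4\|\hat f_\phi-f\|_{\rm all}^2/n.\tag{10}$$
Also $\mathrm{tr}\,H_1\le\frac32\sum_t\mathrm{tr}[n\Sigma_t(n\Sigma_t+I)^{-1}]\le3\nu$. Therefore, for $0<\lambda\le1$,
$$\mathrm{tr}\,H_\lambda\le\min\{2d,\ 3\nu/\lambda\}.\tag{11}$$

Finally, for $0\preceq H\preceq I$ and the noise vector $\boldsymbol\xi$, the inequalities of Laurent and Massart [23] imply
$$\mathbb P\big(|\boldsymbol\xi^\top H\boldsymbol\xi-\mathrm{tr}\,H|>2\sqrt{x\,\mathrm{tr}\,H}+2x\big)\le2e^{-x}.\tag{12}$$

#### C.2 Upper bound in Theorem 1, and Corollary 3

Let $\lambda=\Delta/\nu$ and $\mathbf f=(f_{T_i}(X_i))_i$. Define
$$m(\phi)=\mathbf f^\top(I-H_\lambda)\mathbf f=\min_w\big\{\|f-g_w\|_{\rm obs}^2+\lambda|w|^2\big\},\qquad g_w=(w_0^\top\phi,w_1^\top\phi).$$
Then $m(\phi^*)\le\Delta$. Checking the two cases in the definition of $\Delta$, (11) gives $\ell\,\mathrm{tr}\,H_\lambda\le3\Delta^2$.

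The objective (3) satisfies
$$\mathcal L(\phi,\mathcal D)-|\boldsymbol\xi|^2=m(\phi)+2\boldsymbol\xi^\top(I-H_\lambda)\mathbf f-\big(\boldsymbol\xi^\top H_\lambda\boldsymbol\xi-\mathrm{tr}\,H_\lambda\big).$$
The middle term is centered Gaussian with variance at most $4m(\phi)$. By Gaussian tails, (12) and a union bound, with probability at least 0.999 every $\phi$ satisfies
$$\big|\mathcal L(\phi,\mathcal D)-|\boldsymbol\xi|^2-m(\phi)\big|\le\tfrac12m(\phi)+C\Delta,\qquad\boldsymbol\xi^\top H_1\boldsymbol\xi\le C\nu.\tag{13}$$

The factual values of $\hat f_\phi$ are $H_1\mathbf Y$. Since $\lambda\le1$,
$$\|\hat f_\phi-f\|_{\rm obs}^2\le2\mathbf f^\top(I-H_1)\mathbf f+2\boldsymbol\xi^\top H_1\boldsymbol\xi\le2m(\phi)/\lambda+C\nu.\tag{14}$$
Let $g_w$ attain $m(\phi)$. By (9),
$$\|\hat f_\phi-f\|_{\rm all}\le3\|\hat f_\phi-g_w\|_{\rm obs}+\sqrt{6B}\,\|g_w-f\|_{\rm obs}.$$
Thus $\|\hat f_\phi-f\|_{\rm all}^2\le C\nu+C(B+1/\lambda)m(\phi)$. Using (10), (13) and $\nu=\Delta/\lambda$, we obtain for all $\phi$ simultaneously
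$$\epsilon_{\rm PEHE}\le\frac{C(B+1/\lambda)}n\Big(\mathcal L(\phi,\mathcal D)-|\boldsymbol\xi|^2+C\Delta\Big).\tag{15}$$
By (13), the right side is at most $C(\nu+B\Delta)/n$ at $\phi^*$, and hence at the minimizer of $\mathcal L$. This completes Theorem 1. Inequality (15) also proves the converse in Corollary 3, with $\kappa$ the term containing $|\boldsymbol\xi|^2$.

For the first part of the corollary, minimize $\mathcal U$ and apply $h$. By Theorem 1, on some instance the error exceeds $c(\nu+B\Delta)/n$ with probability above 0.01. The assumed bound fails with probability at most 0.005, and the claim follows. ∎

#### C.3 Upper bounds in Theorem 2

Here the $\hat f_\phi$ are fitted to $\mathbf Y^+$. The argument for (14), with noise variance 2, and (9) give $\|\hat f_{\phi^*}-f\|_{\rm all}^2\le C\nu$ with probability at least 0.999. Condition on such a $\mathbf Y^+$.

**Pairwise comparison.** Since $f\in\mathcal S_{\phi^*\phi}$, the error $\tilde f_{\phi^*\phi}-f$ is the orthogonal projection of the noise in $\mathbf Y^-$ onto this space, in the norm $\|\cdot\|_{\rm obs}$. Take $u$ in this space with $\|u\|_{\rm all}=1$. By (9), $\langle\tilde f_{\phi^*\phi}-f,u\rangle_{\rm all}$ is centered Gaussian with variance at most $12B$. Hence, with probability at least 0.999,
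$$\max_\phi t(\phi^*,\phi)\le r:=C\big(\sqrt\nu+\sqrt{B\ell}\big).$$
By (4), also $\max_\phi t(\hat\phi,\phi)\le r$. Therefore
$$\|\hat f_{\hat\phi}-\hat f_{\phi^*}\|_{\rm all}=t(\hat\phi,\phi^*)+t(\phi^*,\hat\phi)\le2r.$$
The triangle inequality and (10) give the rate.

**Known propensity score.** Put $p_i=p(T_i|X_i)$ and minimize the importance-weighted validation loss [24],
$$\sum_i\big(Y_i^--\hat f_{\phi,T_i}(X_i)\big)^2/p_i.$$
Let $\|g\|_p^2=\sum_ig_{T_i}(X_i)^2/p_i$. Its mean is $n\sum_t\mathbb Eg_t^2$. The matrix Chernoff inequality, again with $R=(B+1)\sqrt n$, shows that $\|g\|_p^2\asymp\|g\|_{\rm all}^2$ on all the spaces $\mathcal S_{\phi\phi'}$, outside a further event of probability 0.001.

Let $\xi_i^-$ be the noise in $Y_i^-$. Comparing the losses of $\hat\phi$ and $\phi^*$ gives
$$\|\hat f_{\hat\phi}-f\|_p^2\le\|\hat f_{\phi^*}-f\|_p^2+2\sum_i\frac{\xi_i^-}{p_i}\big(\hat f_{\hat\phi}-\hat f_{\phi^*}\big)_{T_i}(X_i).$$
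For a fixed $\phi$ in place of $\hat\phi$, the sum is centered Gaussian with variance at most $2(B+1)\|\hat f_\phi-\hat f_{\phi^*}\|_p^2$. By a union bound, with probability at least 0.999 the last term is at most $C\sqrt{B\ell}\,\|\hat f_{\hat\phi}-\hat f_{\phi^*}\|_p$. Solving the resulting quadratic inequality gives $\|\hat f_{\hat\phi}-f\|_p^2\le C(\nu+B\ell)$, and (10) finishes the proof. ∎

## References

[1] Y. Zhang, A. Bellot, M. van der Schaar. Learning overlapping representations for the estimation of individualized treatment effects. AISTATS, 2020.

[2] F. Johansson, U. Shalit, D. Sontag. Learning representations for counterfactual inference. ICML, 2016.

[3] U. Shalit, F. Johansson, D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. ICML, 2017.

[4] F. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. AISTATS, 2019.

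[5] C. Cao. When reconstruction is not enough: doubly robust counterfactual and interventional mediation analysis with learned multimodal representations. arXiv:2610.30220.

[6] C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.

[7] J. Ge, S. Tang, J. Fan, C. Ma, C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.

[8] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.

[9] S.-J. Kim, H. Liu, M. Liu, K. Wang. Transfer learning of CATE with kernel ridge regression. arXiv:2502.11331.

[10] J. Lee, G. Tucker, O. Nachum, B. Dai. Model selection in batch policy optimization. arXiv:2112.12320.

[11] S. Hanneke, S. Kpotufe, Y. Mahdaviyeh. Limits of model selection under transfer learning. arXiv:2305.00152.

[12] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

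[13] C. Mallows. Some comments on $C_p$. Technometrics, 1973.

[14] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

[15] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[16] P. Liu et al. Model selection for off-policy evaluation: new algorithms and experimental protocol. arXiv:2502.08021.

[17] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. J. Amer. Statist. Assoc., 2025.

[18] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[19] M. Charikar, K. Makarychev, Y. Makarychev. On the advantage over random for maximum acyclic subgraph. FOCS, 2007.

[20] V. Guruswami, R. Manokaran, P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. FOCS, 2008.

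[21] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[24] M. Sugiyama, M. Krauledat, K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. JMLR, 2007.
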